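# Agnostic Learning of Deep Cascades under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that competes with the best deep cascade of polynomial classifiers when the features are independent and the labels are arbitrary. It returns a cascade with error at most $(1+\alpha)\,\mathrm{opt}+\epsilon$. The benchmark may have $l$ leaves carrying polynomial classifiers of degree $d$, any number of threshold questions, and $k$ polynomial questions of degree $d$. With $n$ features, the running time is $\exp(\mathrm{poly}(k,d,b,1/\alpha,\log(nl/\epsilon)))$, where $b$ bounds the number of binary orders of magnitude that each polynomial typically takes. The parameter $b$ can be dropped if the features are log-concave, or if $d$ is a constant. These results follow from a general theorem: under every product distribution on a finite domain, the margin error of rational functions of polylogarithmic degree can be matched up to a factor $1+\alpha$ and an additive $\epsilon$, in quasi-polynomial time for fixed $\alpha$. We also show that a single polynomial-kernel SVM of polylogarithmic degree has no such guarantee.

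**Keywords:** decision trees, agnostic learning, rational approximation, kernels.

## 1 Introduction

A deep cascade is a decision tree whose questions and leaf predictors come from rich families, such as polynomial classifiers. DeSalvo, Mohri, and Syed [13] introduced the model and bounded its generalization error. Their algorithm DeepCascadeSVM trains an SVM with a polynomial kernel, passes the points nearest to the decision surface to the next node, and repeats. The bounds certify the cascade that this procedure finds. They do not say whether it is anywhere near the best one. Can we find a cascade that is almost as accurate as the best cascade, without searching through the class?

This paper shows that we can, in quasi-polynomial time, when the features are independent and the number of polynomial questions is polylogarithmic. The labels may be arbitrary, and the distribution of each feature is unknown. The error is at most
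$$(1+\alpha)\,\mathrm{opt}+\epsilon ,$$
and the exponent of the running time depends on $\epsilon$ only through $\log(1/\epsilon)$. The number of complex *leaves* also enters the exponent only through its logarithm. The degree of the classifiers enters it polynomially, provided that the polynomials have bounded precision or the features are log-concave. For constant degree, neither condition is needed.

The underlying theorem is about rational functions. It has long been known that approximation by low-degree *polynomials* yields agnostic learning [23]. Rational functions can be exponentially more economical, since they approximate the sign function with logarithmic degree [28]. Their standard use in learning is to clear the denominator and solve a linear program [6, 27], which requires consistent labels. We show that under product distributions, rational approximation also suffices for agnostic learning, at the price of the factor $1+\alpha$.

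The general method previously available under product distributions is polynomial regression [7, 23]. It attains $\mathrm{opt}+\epsilon$, but its exponent is polynomial in $1/\epsilon$, even with the optimal sensitivity bound for polynomial threshold functions [31]. It therefore takes exponential time when the target error is $1/n$.

Faster algorithms have been given for particular classes and distributions. For halfspaces, localization gives constant-factor guarantees and an approximation scheme under suitable continuous distributions [3, 11]. On the uniform hypercube, error $\mathrm{opt}^{\Omega(1)}$ [10] and then $\widetilde O(\mathrm{opt})$ [36] were obtained recently. For one polynomial classifier of constant degree under the Gaussian distribution, the error $\widetilde O(\mathrm{opt}^{1/(d+1)})$ of [19] was improved to $O(\mathrm{opt}^{1-c})$ in [15].

The closest results are the approximation schemes of [14, 16]. They concern functions of a few halfspaces and other classifiers that depend on a low-dimensional projection, under Gaussian or log-concave distributions. Intersections of quadratic classifiers are studied in [17], and distribution-free algorithms with subexponential running time appear in [1, 37]. Several of these algorithms are faster than ours in their own settings. To our knowledge, none gives a constant-factor guarantee in quasi-polynomial time for general polynomial classifiers of polylogarithmic degree, or for cascades under arbitrary product distributions.

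Our proof draws on several existing ideas. We hash coordinates into buckets as in Peres [32], and count dimensions of spaces of polynomials as in [26, 29, 34]. We remove outliers as in [8, 20], and use the fact that matrices of low displacement rank are nearly of low rank [4]. We run a random walk for logarithmically many steps [2] and turn it into random features [33]. The tree is grown by boosting [24, 25]. The main new step is a kernel, built without labels from the region that reaches a node, which captures all low-degree rational classifiers on that region.

Section 2 fixes the notation. Section 3 states the general guarantee and derives the results for cascades from it. Section 4 presents the algorithm and proves the general guarantee. Section 5 compares it with a single SVM.

## 2 Preliminaries

Examples $(x,y)$ are drawn i.i.d. from a distribution over $\mathcal X\times\{-1,+1\}$, where $\mathcal X$ is $\mathbb R^n$ or $[M]^n$. Throughout, the marginal $\mu$ of $x$ is an unknown product distribution. We make no assumption on the labels. For $c\colon\mathcal X\to\{-1,0,+1\}$, we write $R(c)=\Pr[c(x)\ne y]$, so the value $0$ always counts as an error. We set $\operatorname{sgn}(0)=+1$.

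We denote by $\mathcal T(l,k,d)$ the family of cascades on $\mathbb R^n$ with at most $l$ leaves in which

- each leaf predicts $\operatorname{sgn}p(x)$ for its own polynomial $p$ of degree at most $d$;
- at most $k$ internal nodes ask for the sign of such a polynomial;
- every other internal node compares one feature with a threshold.

A cascade of depth $k$ built by DeepCascadeSVM from kernels of degree at most $d$ lies in $\mathcal T(k+1,k,2d)$.

A polynomial $p$ *has $b$ ranges at level $\xi$* if there is a set $E$ of at most $b$ integers such that
$$\Pr\big[p(x)\neq0\ \text{ and }\ \lfloor\log_2|p(x)|\rfloor\notin E\big]\le\xi .$$

Let $U=\{-1,+1\}^t$. A *block* is a triple $B=(z^{+1},z^{-1},\pi)$ with $z^{\pm1}\in[M]^n$ and $\pi\colon[n]\to[t]$. It maps $u\in U$ to the point $x_B(u)$ whose $i$-th coordinate is $z_i^{u_{\pi(i)}}$.

In a *random block*, $z^{+1}$ and $z^{-1}$ are drawn from $\mu$ and $\pi$ is uniform, all independently. If $u$ is also uniform, then $x=x_B(u)$, $z=x_B(-u)$, $\pi$ and $u$ are independent, and $x,z\sim\mu$. These four quantities determine the block, which we then write as $B(x,z,\pi,u)$.

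**Definition 1.** A classifier $c\colon[M]^n\to\{-1,0,+1\}$ is *$(D,\gamma)$-rational* if the following holds for every $t$ and every block $B$. There are polynomials $f_0,f_1$ of degree at most $D$, with $f_0>0$ and $|f_1|\le f_0$ on $U$, such that
$$c(x_B(u))\,f_1(u)/f_0(u)>1/2$$
for all but at most $\gamma2^t$ of the points $u$ with $c(x_B(u))\ne0$.

## 3 Learning Guarantees

We first state the guarantee for rational classifiers (Section 3.1), and then apply it to cascades (Section 3.2).

### 3.1 Rational classifiers

Theorem 1 has the following simpler form. Let $f\colon[M]^n\to[-1,+1]$ be a ratio of two polynomials of degree at most $D$, with a positive denominator. Then, with high probability, the learned cascade $h$ satisfies
$$R(h)\le(1+\alpha)\Pr[yf(x)\le1/2]+\epsilon. \tag{1}$$
This is the case $c=\operatorname{sgn}(f)1_{|f|>1/2}$, which is $(D,0)$-rational.

For $\alpha,\epsilon\in(0,1]$, which we take to be rational numbers, define
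$$\Delta=\frac{\alpha^2}{512},\quad L=\Big\lceil\frac{2\ln(4/\epsilon)}{\Delta^2}\Big\rceil,\quad \eta=\frac{2^{-L}\epsilon}{100},\quad \gamma=\eta^4,\quad \delta=\frac{\alpha}{16}. \tag{2}$$
Then $\eta\le\Delta^2$ and $\log(1/\gamma)=O(\alpha^{-4}\log(4/\epsilon))$.

**Theorem 1.** *There is an algorithm with the following property. Given $D\ge1$, $\alpha$, $\epsilon$, and random examples whose marginal is a product distribution on $[M]^n$, it runs in time*
$$\exp\big(\mathrm{poly}(D,1/\alpha,\log(nM/\epsilon))\big)$$
*and returns a cascade $h$ of depth at most $L$, which can be evaluated within the same time. For every $(D,\gamma)$-rational classifier $c$, with probability at least $9/10$,*
$$R(h)\le(1+\alpha)R(c)+\epsilon .$$

The proof is in Section 4. The questions of $h$ are linear classifiers in a feature space constructed at each node, so the learner is improper. The confidence can be raised by repetition and validation.

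Known lower bounds explain the shape of the theorem. Parities of $D$ bits are covered, and they require $n^{\Omega(D)}$ complexity in the statistical query model. The choice $\alpha=\epsilon$ gives an additive guarantee, for which statistical query algorithms need an exponent polynomial in $1/\epsilon$ even for Gaussian halfspaces [18]. Without an assumption on $\mu$, constant-factor learning of halfspaces in polynomial time is conditionally hard [12].

### 3.2 Cascades of polynomial classifiers

**Theorem 2.** *Let $\mu$ be any product distribution on $\mathbb R^n$ and let $f\in\mathcal T(l,k,d)$. In each of the following cases there is an algorithm that, given the parameters and random examples, returns with probability at least $4/5$ a cascade $h$ with $R(h)\le(1+\alpha)R(f)+\epsilon$.*

*(a) Every polynomial of $f$ has $b$ ranges at level $\epsilon/(16l)$ under $\mu$. The running time is $\exp(\mathrm{poly}(k,d,b,1/\alpha,\log(nl/\epsilon)))$.*

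*(b) The degree $d$ is a constant, and the coefficients are arbitrary. The running time is $\exp(\mathrm{poly}(k,1/\alpha,\log(nl/\epsilon)))$, where the polynomial depends on $d$.*

The proof uses two lemmas. The first follows the constructions of [6, 28].

**Lemma 1.** *Consider a cascade in $\mathcal T(l,k,d)$ restricted to $U$. Suppose that each of its polynomials $p$ comes with a set $E_p$ of at most $b$ integers. Call $u$ covered if, for each $p$, either $p(u)=0$ or $\lfloor\log_2|p(u)|\rfloor\in E_p$. Then there are polynomials $f_0>0$ and $|f_1|\le f_0$ on $U$, of degree*
$$O\big((k+1)\log(k+2)\,(d(b+1)+\log(l/\gamma))\big),$$
*such that $f_1/f_0$ has the sign of the cascade, and absolute value above $1/2$, at all but $\gamma2^t/2$ of the covered points.*

*Proof.* Say that a pair $(P^+,P^-)$ of nonnegative functions on $U$ *represents* a bit $g\in\{+,-\}$ at a point if $P^{g}>0$ and $P^{g}\ge9P^{-g}$ there.

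Fix $p$ and let $\tilde p=p+2^{e_0}$, with $e_0$ sufficiently negative. Then $\tilde p$ has the sign of $p$ on $U$. At each covered point, $|\tilde p|\in[2^{e-1},2^{e+1}]$ for some $e\in E_p\cup\{e_0\}$. Let $P^\pm=\prod_e(2^e\pm\tilde p)^2$, with the product taken over this set. Every factor favors the correct sign, and one does so by a ratio of at least $9$. So the pair represents $\operatorname{sgn}p$ at covered points.

Now cut the tree below its polynomial questions. This leaves at most $2k+1$ subtrees of threshold questions, whose terminals $v$ are leaves or polynomial questions. Let $\chi_v$ be the indicator of the path to $v$ within its subtree. It is a conjunction of literals. If it involves more than $\log_2(4l/\gamma)$ variables, replace it by $0$. In total, these replacements affect at most $\gamma2^t/2$ points.

At the other covered points, the pair $(\sum_v\chi_vP_v^+,\sum_v\chi_vP_v^-)$, summed over the terminals of one subtree, represents the sign at the terminal reached in that subtree. For each polynomial question $v$, the pair $(\chi_v,1-\chi_v)$ represents whether $v$ is that terminal. The output of the cascade is a Boolean function $F$ of these $m\le3k+1$ bits.

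Let $(P_i^+,P_i^-)$ be their pairs, let $s=\lceil\log_9(10m)\rceil$, and set
$$Q^\pm=\sum_{g\colon F(g)=\pm}\ \prod_{i=1}^m(P_i^{g_i})^s .$$
The term of the true bit vector makes up a fraction at least $1-m9^{-s}\ge0.9$ of $Q^++Q^-$. Take $f_1=Q^+-Q^-$, and take $f_0$ to be $Q^++Q^-$ plus a sufficiently small positive constant. □

The second lemma shows that, on the cube, a polynomial of constant degree has few ranges whatever its coefficients are.

**Lemma 2.** *For every $t$ and $\xi\in(0,1/2)$, every polynomial of degree at most $d$ has $O_d(\log^{4d+1}(1/\xi))$ ranges at level $\xi$ under the uniform distribution on $U$.*

*Proof.* First consider a polynomial $p$ of degree at most $d$ on $\{-1,+1\}^s$, and let $H=(s+1)^d$. Order the points by increasing $|p|$, and greedily select a basis among their vectors of monomials. Every such vector is a combination of basis vectors that come no later. By Cramer's rule and Hadamard's inequality, the coefficients are at most $H^{H/2}$ in absolute value. So if $v$ is the last basis point not after $w$, then
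$$|p(v)|\le|p(w)|\le H^{H/2+1}|p(v)| .$$
Hence the nonzero values of $|p|$ meet at most $N=O(H^2\log H)$ dyadic intervals.

Now let $p$ be defined on $U$. Fix $\xi'\in(0,1/2)$ and put $s=\lceil2\ln^2(1/\xi')\rceil$. Choose $v\in U$ and $\pi\colon[t]\to[s]$ uniformly, and consider the points $(v_iw_{\pi(i)})_{i\le t}$ for $w\in\{-1,+1\}^s$. On these points, $p$ has degree at most $d$ in $w$.

Let $m_e$ be the density in $U$ of the set where $\lfloor\log_2|p|\rfloor=e$, and let $Z_e$ be the fraction of the $w$ whose point lies in that set. Then $\mathbb EZ_e=m_e$. The points of two vectors $w,w'$ are $\rho$-correlated, with $\rho=\langle w,w'\rangle/s$. By hypercontractivity [30], both lie in the set with probability at most $m_e^{2/(1+|\rho|)}$. With $\bar m_e=\max(m_e,\xi')$, this gives
$$\mathbb EZ_e^2\le m_e\,\mathbb E\big[\bar m_e^{\,1-2|\rho|}\big]\le m_e\bar m_e\,\mathbb E\big[(1/\xi')^{2|\rho|}\big]\le6m_e\bar m_e .$$
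The last step uses $\mathbb E\exp(\theta|\rho|)\le2\exp(\theta^2/2s)$.

By the second moment method, $\Pr[Z_e>0]\ge m_e/(6\bar m_e)$. These probabilities sum to at most $N$. Thus at most $6N$ integers $e$ have $m_e\ge\xi'$, and the others have total density at most $6N\xi'$. Take $\xi'=\xi^2/C_d$ for a sufficiently large constant $C_d$. □

*Proof of Theorem 2.* For each feature, draw $\mathrm{poly}(nld/\epsilon)$ values. Partition the real line into these values and the open intervals that remain. By the VC bound for intervals, with probability at least $9/10$ every open cell of every feature has mass at most $\epsilon/(16nld)$. Let $\bar x\in[M]^n$ be the vector of cells containing $x$. Its distribution is a product.

For the analysis, choose a representative of each cell independently from the conditional distribution on that cell. Let $x'$ be the vector of representatives of $\bar x$. Then $x'\sim\mu$, and the pairs $(x_i,x_i')$ are independent.

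Pass from $x$ to $x'$ one coordinate at a time. Along an axis-parallel line, $f$ has at most $2ld$ breakpoints. The value of $f$ can change at step $i$ only if $x_i$ lies in an open cell containing one of them. Hence $\Pr[f(x)\ne f(x')]\le\epsilon/8$.

In case (a), define $c(\bar x)=0$ if some polynomial of $f$ takes a nonzero value outside its ranges at $x'$. This has probability at most $\epsilon/8$. Otherwise, and always in case (b), define $c(\bar x)=f(x')$. For some choice of the representatives, $R(c)\le R(f)+\epsilon/4$.

On any block, each $x_i'$ is an affine function of one coordinate of $u$. So $f(x')$ is a cascade in $\mathcal T(l,k,d)$ on $U$. In case (a), every point with $c\ne0$ is covered. In case (b), we apply Lemma 2 with $\xi=\gamma/(4l)$, so that all but $\gamma2^t/2$ points are covered. In both cases, Lemma 1 shows that $c$ is $(D,\gamma)$-rational, with $D$ polynomial in the stated parameters. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$, using the corresponding value of $\gamma$. □

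**Corollary 1.** *The guarantee of Theorem 2 holds in the following settings.*

1. *For all of $\mathcal T(l,k,d)$ under any product of log-concave distributions, in time $\exp(\mathrm{poly}(k,d,1/\alpha,\log(nl/\epsilon)))$.*
2. *For cascades in $\mathcal T(l,k,d)$ with integer coefficients bounded by $W$, under any product distribution on $\{0,1\}^n$, in time $\exp(\mathrm{poly}(k,d,1/\alpha,\log(nlW/\epsilon)))$.*
3. *For a majority of constant-depth AND/OR/NOT circuits of total size $s$, under any product distribution on $\{0,1\}^n$, in time $\exp(\mathrm{poly}(1/\alpha,\log(ns/\epsilon)))$.*

*Proof.* For log-concave $\mu$, the Carbery–Wright inequality [9] states that $\Pr[|p|<\theta\|p\|_2]=O(d\theta^{1/d})$. Together with Markov's inequality, it gives $b=O(d\log(2dl/\epsilon))$.

In the second setting, $p$ takes integer values bounded by $W(n+1)^d$.

In the third, each circuit agrees with some real polynomial of degree $\mathrm{polylog}(s/\epsilon)$ outside a set of $\mu$-measure $\epsilon/(64s)$ [5, 35]. Outside a set of measure $\epsilon/64$, the majority is then the sign of one polynomial of that degree with integer values in $[-s,s]$. Apply part (a) with $l=1$ and $\epsilon/2$. □

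The third class was known to be learnable in quasi-polynomial time from noiseless uniform examples [22], and agnostically with an exponent polynomial in $1/\epsilon$ [21, 31].

## 4 Algorithm

We now prove Theorem 1. Each node of the cascade receives a region $\Omega\subseteq[M]^n$, which may be small and has no useful shape. We build a kernel on the part of $\Omega$ inside each block (Section 4.1), convert these kernels into features (Section 4.2), and train the node's question on those features (Section 4.3).

### 4.1 The kernel of a region

Let $\sigma=\lceil\log_3(1/\gamma)\rceil$. For a positive integer $T$, put $t=4T^2$ and $\lambda=\lceil\sqrt{\ln(3t/\gamma)}\rceil$. We fix the least $T$ with
$$T\ge36\lambda D\sigma/\delta. \tag{3}$$
Then $t=\mathrm{poly}(D,1/\alpha,\log(1/\epsilon))$. Define the nonnegative integers $j_0=t/2-2\lambda\sqrt t$ and $j_1=t/2-\lambda\sqrt t$.

For $S\subseteq U$, let $V_{S,j}\subseteq\mathbb R^U$ be the space of functions $1_Sp$ with $\deg p\le j$. Let $h_S(j)$ be its dimension and $\Pi_{S,j}$ the orthogonal projection onto it. In matrix products, a function on $U$ stands for the corresponding diagonal matrix.

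**Algorithm 1** LocalKernel($W$), for $W\subseteq U$

1. Set $a(u)=0$ for all $u\in U$.
2. Let $S=\{u\in W\colon a(u)\le1-\gamma\}$. If $|S|<2\gamma2^t$, go to step 6.
3. While some $u\in S$ has $\Pi_{S,j_1}(u,u)>\gamma$, delete the first such $u$ from $S$.
4. Take the least $j\in[j_0+D,j_1]$ with $h_S(j)-h_S(j-D)\le\frac{\delta}{2\sigma}h_S(j)$.
5. Record $\Pi_{S,j}$, add its diagonal to $a$, and return to step 2.
6. With $\Pi_1,\Pi_2,\ldots$ the recorded projections, return $\kappa(u,u')=\sum_i\Pi_i(u,u')^2$.

The following lemma bounds the number of deletions in step 3.

**Lemma 3.** *Let $v_1,\ldots,v_m\in\mathbb Z^H$ be nonzero, with $\sum_i\|v_i\|^2\le K$. Let $A_i=\sum_{s\ge i}v_sv_s^\top$ and $\tau_i=v_i^\top A_i^\dagger v_i$, where $\dagger$ denotes the pseudo-inverse. Then $\sum_i\tau_i\le H(1+\ln K)$.*

*Proof.* Let $\Lambda_i$ be the lattice generated by $v_i,\ldots,v_m$. Let $\Phi_i$ be the product of the nonzero eigenvalues of $A_i$, divided by the Gram determinant of a basis of $\Lambda_i$. Equivalently, $\Phi_i=\det\sum_{s\ge i}c_sc_s^\top$, where $c_s$ is the coordinate vector of $v_s$ in that basis. So $\Phi_i$ is a positive integer. The Gram determinant is a positive integer too, so $\Phi_1\le K^H$. Set $\Phi_{m+1}=1$.

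Suppose $v_i$ is outside the span of the later vectors, which happens at most $H$ times. Then $\tau_i=1$ and $\Lambda_i=\Lambda_{i+1}\oplus\mathbb Zv_i$, so $\Phi_{i+1}=\Phi_i$.

Otherwise, deleting $v_i$ multiplies the product of the nonzero eigenvalues by $1-\tau_i$. The lattice $\Lambda_{i+1}$ is a sublattice of $\Lambda_i$ of the same rank, so its Gram determinant is no smaller. Hence $\Phi_{i+1}\le e^{-\tau_i}\Phi_i$, and these $\tau_i$ sum to at most $H\ln K$. □

**Lemma 4.** *Algorithm 1 is well defined and runs in time $2^{O(t)}$. At termination,*
$$a(u)\le1,\qquad \sum_{u\in W}(1-a(u))\le3\gamma2^t,\qquad \kappa(u,u)\le\gamma,\qquad 0\le\kappa(u,u')\le1 .$$

*Proof.* Let $\beta(j)$ be the probability that a Binomial$(t,1/2)$ variable is at most $j$. Hoeffding's inequality gives $\beta(j_1)\le e^{-2\lambda^2}\le\gamma^2/(3t)$. The entropy lower bound on a binomial coefficient gives $\beta(j_0)\ge e^{-16\lambda^2}/(t+1)$.

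Apply Lemma 3 to the vectors of monomials of degree at most $j_1$ at the points of $S$, listing the deleted points first and in order. Here $H=2^t\beta(j_1)$ and $K\le4^t$, and each deleted point has $\tau_i>\gamma$. So step 3 deletes at most $3tH/\gamma\le\gamma2^t$ points, and at least $\gamma2^t$ remain.

Every function on a Hamming ball of radius $j$ is the restriction of a polynomial of degree at most $j$. Averaging over the center of the ball gives $h_S(j)\ge|S|\beta(j)$, as in [26, 29]. Therefore
$$\ln\frac{h_S(j_1)}{h_S(j_0)}\le\ln\frac{1}{\gamma\beta(j_0)}\le17\lambda^2 .$$
The interval $[j_0,j_1]$ has length $2\lambda T$, so it contains at least $\lambda T/D$ consecutive steps of length $D$. On one of them, $\ln h_S$ increases by at most $17\lambda D/T$, which is at most $\delta/(2\sigma)$ by (3). Thus step 4 succeeds.

Each recorded projection has diagonal entries at most $\gamma$, because $V_{S,j}\subseteq V_{S,j_1}$. This gives $a\le1$ and $\kappa(u,u)\le\gamma a(u)\le\gamma$. The bound $\kappa\le1$ follows from $\sum_{u'}\kappa(u,u')=a(u)$. The bound on $\sum_{u\in W}(1-a(u))$ follows from the stopping rule.

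Each iteration increases $\sum_ua(u)$ by at least one, so there are at most $2^t$ iterations. Each consists of exact linear algebra on sign matrices of size at most $2^t$. □

The next lemma is the core of the proof. The projections were chosen without reference to any classifier, yet each of them nearly separates the two sides of every rational function of degree $D$.

**Lemma 5.** *Let $\Pi=\Pi_{S,j}$ be a recorded projection, of rank $h$. Let $f=f_1/f_0$, where $f_0>0$ and $|f_1|\le f_0$ have degree at most $D$. Let $U_+=\{f>1/2\}$ and $U_-=\{f<-1/2\}$. Then there is an orthogonal projection $\Psi$ onto a subspace of $V_{S,j}$ such that*
$$\sum_{u\in U_+}\big(\Pi(u,u)-\Psi(u,u)\big)\le\gamma h,\qquad \sum_{u\in U_-}\Psi(u,u)\le(\delta+\gamma)h .$$

*Proof.* Let $A=\Pi1_{U_+}\Pi$, and let $\Psi$ project onto the span of its eigenvectors with eigenvalue greater than $\gamma$. The first sum equals $\operatorname{tr}((\Pi-\Psi)A)$, which is at most $\gamma h$.

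For the second, put $\phi=(1+f)/2$. The space $f_0V_{S,j-D}$ lies in $V_{S,j}$ and has dimension $h_S(j-D)$. Multiplication by $\phi$ maps it into $V_{S,j}$. By step 4, the matrix $(I-\Pi)\phi\Pi$ therefore has rank at most $\delta h/(2\sigma)$. It follows that
$$\phi\Pi-\Pi\phi=(I-\Pi)\phi\Pi-\Pi\phi(I-\Pi)$$
has rank at most $\delta h/\sigma$.

Let $X$ be the submatrix of $\Pi$ with rows in $U_+$ and columns in $U_-$. Let $\phi_\pm$ be the restrictions of $\phi$ to $U_\pm$. Then $\phi_+X-X\phi_-$ has rank at most $\delta h/\sigma$, and so does $X-\phi_+^{-1}X\phi_-$. By telescoping,
$$\operatorname{rank}\big(X-\phi_+^{-\sigma}X\phi_-^{\sigma}\big)\le\delta h .$$
Since $\phi_+>3/4$, $0\le\phi_-<1/4$ and $\|X\|\le1$, the subtracted matrix has norm at most $3^{-\sigma}\le\gamma$. So at most $\delta h$ singular values of $X$ exceed $\gamma$.

Now factor
$$\Psi1_{U_-}=\big(\Psi A^\dagger\Pi1_{U_+}\big)\big(1_{U_+}\Pi1_{U_-}\big).$$
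The first factor times its transpose is $\Psi A^\dagger\Psi$, so that factor has norm at most $\gamma^{-1/2}$. Hence at most $\delta h$ singular values of $\Psi1_{U_-}$ exceed $\sqrt\gamma$. This matrix has rank at most $h$ and norm at most one. Its squared Frobenius norm, which is the second sum, is thus at most $\delta h+\gamma h$. □

### 4.2 From kernels to features

Fix a region $\Omega$ whose membership can be tested. For a block $B$, let $\kappa_B$ be the output of Algorithm 1 on $W_B=\{u\colon x_B(u)\in\Omega\}$.

Two training points will rarely share a block, so the kernels cannot be used directly. We connect distant points by a walk through $r=\lceil t\ln(2n)\rceil$ blocks.

A *path* $\omega$ consists of $r$ independent tuples $(z_s,\pi_s,u_s,u_s')$. Here $z_s\sim\mu$ is an unlabeled example, $\pi_s$ is uniform, and $(u_s,u_s')$ is a uniform pair of distinct points of $U$, all independent. Starting from $x^{(0)}=x$, define
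$$B_s=B(x^{(s-1)},z_s,\pi_s,u_s),\qquad x^{(s)}=x_{B_s}(u_s'),\qquad w_\omega(x)=\prod_{s=1}^r\kappa_{B_s}(u_s,u_s') .$$
Step $s$ overwrites coordinate $i$ with that of $z_s$ exactly when $u_s$ and $u_s'$ differ at position $\pi_s(i)$. Let $I_\omega$ be the set of coordinates that are never overwritten.

Let $Z=(2^t/\gamma)^r$ and $J=\lceil\log_2(2Z^2/\gamma)\rceil$. Draw $2^J$ independent paths. The *features of $\Omega$* are the functions
$$x\mapsto w_\omega(x)\,1_{x_{I_\omega}=v},$$
for each drawn path with $|I_\omega|<J$ and each $v\in[M]^{I_\omega}$. There are at most $(2M)^J$ features. Evaluating one takes $r2^t$ membership tests.

**Lemma 6.** *Let $c$ be $(D,\gamma)$-rational. There is a function $e\colon[M]^n\to[0,1]$, independent of the drawn paths, such that*
$$\mathbb E_\mu\big[(1-e)1_\Omega1_{c=+1}\big]\le5\gamma,\qquad \mathbb E_\mu\big[e\,1_{c=-1}\big]\le\delta\mu(\Omega)+2\gamma. \tag{4}$$
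*Moreover, the span of the features contains a function $g$, determined by the paths, with $\mathbb E\|g-e\|^2\le6\gamma$. The norm is that of $L^2(\mu)$, and the expectation is over the paths.*

*Proof.* For each block, take the rational function given by Definition 1 and apply Lemma 5 to each recorded projection $\Pi_i$. Set $e_B(u)=\sum_i\Psi_i(u,u)$, so that $0\le e_B\le a\le1$. The ranks of the $\Pi_i$ sum to at most $|W_B|$. Lemmas 4 and 5 then give
$$\sum_{u\in W_B\cap U_+}(1-e_B(u))\le4\gamma2^t,\qquad \sum_{u\in U_-}e_B(u)\le(\delta+\gamma)|W_B| .$$
Define $e(x)=\mathbb E[e_B(u)\mid x_B(u)=x]$, for a random block and a uniform $u$. Averaging the two bounds, and allowing for the $\gamma2^t$ exceptional points, proves (4).

Next, define an operator on $L^2(\mu)$ by
$$G\varphi(x)=\mathbb E\Big[\sum_{u'\ne u}\kappa_B(u,u')\,\varphi(x_B(u'))\ \Big|\ x_B(u)=x\Big].$$
It is self-adjoint because each $\kappa_B$ is symmetric. Write $\varphi_B(u)=\varphi(x_B(u))$. We have $\Psi_i=\Pi_i\Psi_i\Pi_i$ and $\sum_i\|\Psi_i\|_F^2\le2^t$. By the Cauchy–Schwarz inequality, for every $\varphi$,
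$$
\begin{aligned}
\langle\varphi,e\rangle^2&=\Big(2^{-t}\,\mathbb E_B\sum_i\operatorname{tr}(\Psi_i\,\Pi_i\varphi_B\Pi_i)\Big)^2\le2^{-t}\,\mathbb E_B\sum_i\|\Pi_i\varphi_B\Pi_i\|_F^2\\
&=2^{-t}\,\mathbb E_B\sum_{u,u'}\kappa_B(u,u')\varphi_B(u)\varphi_B(u')\le\langle\varphi,G\varphi\rangle+\gamma\|\varphi\|^2 .
\end{aligned}
$$

Take $\varphi$ to be the projection of $e$ onto the eigenspaces of $G$ with eigenvalue less than $\gamma$, including the negative ones. Then $\|\varphi\|^4\le2\gamma\|\varphi\|^2$, so $\|\varphi\|^2\le2\gamma$. The remainder can be written as $e-\varphi=G^rF$ with $\|F\|\le\gamma^{-r}$. By the definition of a path,
$$G^rF=\mathbb E_\omega[F_\omega],\qquad\text{where } F_\omega(x)=(2^t-1)^r\,w_\omega(x)\,F(x^{(r)}).$$

The endpoint $x^{(r)}$ depends on $x$ only through $x_{I_\omega}$. So the average $g$ of the functions $F_\omega1_{|I_\omega|<J}$ over the drawn paths lies in the span of the features.

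Given all the $\pi_s,u_s,u_s'$, the set $I_\omega$ is fixed and $x^{(r)}$ has distribution $\mu$ when $x\sim\mu$. The conditional expectation of $\|F_\omega\|^2$ is thus at most $Z^2$. Given only the $u_s,u_s'$, the coordinates belong to $I_\omega$ independently, each with probability at most $(1-1/t)^r\le1/(2n)$. Hence $\Pr[|I_\omega|\ge J]\le2^{-J}$.

As an estimate of $G^rF$, the function $g$ therefore has squared bias at most $2^{-J}Z^2$ and variance at most $2^{-J}Z^2$. So $\mathbb E\|g-G^rF\|^2\le\gamma$, and $\mathbb E\|g-e\|^2\le2\gamma+2\|\varphi\|^2\le6\gamma$. □

### 4.3 Growing the cascade

For a region $\Omega$, let $p_\pm=\Pr[x\in\Omega,\ y=\pm1]$ and $R_\Omega(c)=\Pr[x\in\Omega,\ c(x)\ne y]$. The *balanced distribution* of $\Omega$ draws $y$ uniformly, and then draws $x$ conditioned on that label and on $x\in\Omega$. The algorithm is started at $\Omega=[M]^n$ and uses fresh examples in every step.

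**Algorithm 2** KernelCascade($\Omega$)

1. Estimate $p_+$ and $p_-$ to within $\eta$.
2. If the depth is $L$, or if an estimate is below $2\eta$, return a leaf labeled with the class of larger estimate.
3. Draw the features of $\Omega$. By rejection sampling, draw $\mathrm{poly}((2M)^J/\eta)$ examples from the balanced distribution.
4. Fit $\hat g$ to these examples by least squares in the span of the features.
5. Among the questions $q=\operatorname{sgn}(\hat g-\theta)$, choose one that maximizes the sample mean of $yq(x)$.
6. If that mean is less than $2\Delta$, return a leaf as in step 2. Otherwise ask $q$, and recurse on $\Omega\cap\{q=+1\}$ and $\Omega\cap\{q=-1\}$.

**Lemma 7.** *Suppose that $c$ is $(D,\gamma)$-rational, $\min(p_+,p_-)\ge\eta$, and $(1+\alpha)R_\Omega(c)\le\min(p_+,p_-)$. Then, with probability at least $1-2\eta$, the sample mean in step 5 is at least $2\Delta$.*

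*Proof.* The features do not depend on $c$, and $-c$ is also $(D,\gamma)$-rational. So we may assume $p_+\le p_-$. By (4),
$$\mathbb E[e\mid\Omega,y=+1]\ge\frac{\Pr[\Omega,c=+1,y=+1]-5\gamma}{p_+},$$
$$\mathbb E[e\mid\Omega,y=-1]\le\frac{\Pr[\Omega,c\ne-1,y=-1]+2\gamma}{p_+}+2\delta .$$
The difference between the two probabilities in the numerators is $p_+-R_\Omega(c)\ge\alpha p_+/2$. So the two conditional means differ by at least $\alpha/2-2\delta-7\gamma/\eta\ge\alpha/4$.

Under the balanced distribution, this says that $\mathbb E[ye]\ge\alpha/8$. The predictor $\alpha e/8$ then has squared loss at most $1-\alpha^2/64$. By Hoeffding's inequality, its empirical loss exceeds this value by at most $\eta$, with probability at least $1-\eta$.

The balanced marginal has density at most $1/\eta$ with respect to $\mu$. By Lemma 6 and Markov's inequality, the sample mean of $(g-e)^2$ is at most $6\gamma/\eta^2=6\eta^2$, with probability at least $1-\eta$. On both events, the empirical loss of $\alpha g/8$ is at most
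$$1-\alpha^2/64+2\eta\le1-\alpha^2/128 .$$

The same bound holds for $\hat g$, and for its truncation $\bar g$ to $[-1,+1]$. Expanding the square shows that the sample mean of $y\bar g(x)$ is at least $\alpha^2/256=2\Delta$. Finally, $\bar g$ is the average of $\operatorname{sgn}(\hat g-\theta)$ over $\theta\in[-1,+1]$, so some threshold does at least as well. □

*Proof of Theorem 1.* At each node, condition on the choices made at its ancestors. We require four events:

- the estimates of step 1 are accurate;
- rejection sampling finishes within $\mathrm{poly}((2M)^J/\eta)$ draws;
- for every linear threshold function $q$ of the features, the sample mean of $yq$ is within $\Delta$ of its balanced expectation;
- the conclusion of Lemma 7 holds if its hypotheses do.

By Hoeffding's inequality, the VC bound for halfspaces and Lemma 7, these fail with total probability at most $5\eta$. There are fewer than $2^{L+1}$ nodes, so with probability at least $9/10$ they hold everywhere.

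Give each region the potential $\sqrt{p_+p_-}$, as in [25]. At a split, let $s_\pm=\Pr[q=+1\mid\Omega,y=\pm1]$. The balanced expectation of $yq$ is $s_+-s_-$, and it is at least $\Delta$. The total potential of the two children, divided by that of the parent, is
$$\sqrt{s_+s_-}+\sqrt{(1-s_+)(1-s_-)}\le\sqrt{1-(s_+-s_-)^2}\le e^{-\Delta^2/2}.$$
Hence the leaves at depth $L$ have total potential at most $\epsilon/4$.

Every leaf contributes at most $\min(p_+,p_-)+2\eta$ to $R(h)$. There are three kinds of leaves.

- At depth $L$, the minimum is at most the potential.
- If an estimate was below $2\eta$, the minimum is at most $3\eta$.
- If the leaf was created in step 6, the minimum is less than $(1+\alpha)R_\Omega(c)$, by Lemma 7.

The leaves partition the input space, and there are at most $2^L$ of them. Therefore
$$R(h)\le(1+\alpha)R(c)+\epsilon/4+5\eta2^L\le(1+\alpha)R(c)+\epsilon .$$

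It remains to bound the running time. The quantities $t,r,J,L$ are polynomial in $D$, $1/\alpha$ and $\log(n/\epsilon)$. Feature values are rational numbers with $r2^{O(t)}$ bits, at any depth. So training or evaluating one question takes at most $K=\exp(\mathrm{poly}(D,1/\alpha,\log(nM/\epsilon)))$ operations and membership tests for its own region. A membership test at depth $i+1$ thus costs at most $K$ operations and $K+1$ tests at depth $i$. The total cost is $K^{O(L)}$, which has the stated form. □

## 5 Comparison with a Single SVM

The experiments of [13] compare cascades with one polynomial-kernel SVM. The following example separates Algorithm 2 from that baseline, even when the SVM has unlimited data.

**Proposition 1.** *Let $d\ge1$, $\nu\in(0,1/4]$ and $a=\sqrt\nu/(40d^2)$. Let $x$ be uniform on $[0,1]$, and let $y$ be $\operatorname{sgn}(x-1+a)$, flipped independently with probability $\nu$. If a polynomial $p$ of degree at most $d$ has expected hinge loss no larger than that of the constant $-1$, then $R(\operatorname{sgn}p)\ge a$.*

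*Proof.* Let $s=p+1$, with positive and negative parts $s_+$ and $s_-$. Relative to the constant $-1$, the conditional excess hinge loss is at least $(1-2\nu)s_++\nu s_-$ on $[0,1-a)$, and at least $-2$ elsewhere. Hence
$$\int_0^{1-a}s_+\le4a\qquad\text{and}\qquad\int_0^{1-a}|s|\le2a/\nu .$$

Let $m=\max_{[0,1]}|s|$. Markov's inequality for polynomials gives $|s'|\le2d^2m$. So $|s|\ge m/2$ on an interval of length $1/(4d^2)\ge2a$. The second bound above then yields $m\le32d^2a/\nu$.

Suppose that $p\ge0$ somewhere. Then $s\ge1/2$ on an interval of length
$$\frac1{4d^2m}\ge\frac{\nu}{128d^4a}>9a ,$$
which contradicts the first bound. So $p<0$ everywhere, and its error is $a+\nu(1-2a)\ge a$. □

The proposition applies to the population SVM solution with an unpenalized offset, for any regularization parameter. A single threshold has error $\nu$, while the SVM has error at least $\sqrt\nu/(40d^2)$. To come within a constant factor of the optimum, the SVM needs degree $\Omega(\nu^{-1/4})$. Theorem 2 achieves a constant factor with a cascade of depth $O(\log(1/\nu))$.

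## 6 Conclusion

We showed that, under product distributions, rational approximation of polylogarithmic degree suffices for agnostic learning up to a factor $1+\alpha$ in quasi-polynomial time. This gives a training guarantee against deep cascades with polynomially many complex leaves and polylogarithmically many complex questions. The degree may be polylogarithmic when the precision is bounded or the features are log-concave, and the coefficients may be arbitrary when the degree is constant. We do not know whether polylogarithmic degree and arbitrary coefficients can be handled together under every product distribution, or whether the learned cascade can be made as small as the benchmark.
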